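\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,bm,bbm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\ncon}{\nu_{\mathrm{con}}}
\newcommand{\nher}{\nu_{\mathrm{her}}}
\newcommand{\nsep}{\nu_{\mathrm{sep}}}
\newcommand{\nmio}{\nu_{\mathrm{mio}}}
\newcommand{\RB}{\mathcal{R}_{\mathrm{Bayes}}}
\newcommand{\RL}{\mathcal{R}_{\mathrm{lin}}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title[Strongest separable relaxations of SVMs]{Strongest convex relaxations of support vector machines via separable losses}
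\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conic loss of Cepeda, G\'omez and Han underestimates the 0-1 loss and keeps the support vector machine problem convex. It is the best such loss for a single datapoint. We ask how much stronger a relaxation can be obtained with $n$ datapoints, if each may receive an arbitrary loss. If convexity must survive the deletion of points, the largest possible gain is a factor $(1+o(1))\sqrt{(\ln n)/2}$. Without this requirement, it is $\Theta(\sqrt{n/p})$ for points in general position in $\R^p$. For random data the strongest relaxation has a phase transition in the misclassification penalty $\lambda$, located at $n^{-1/3}$ up to logarithmic factors. Below the threshold its normalized value converges to the Bayes risk. Thus, under label noise, its gap vanishes exactly when linear classifiers achieve the Bayes risk, whereas the gap of the conic loss tends to 100\%. Above the threshold, for data with a bounded density in at least three features, the gap of every separable convex relaxation tends to 100\%.

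\smallskip\noindent
\textbf{Keywords}. Support vector machine, convexification, non-convex loss, relaxation gap, ridge functions, Bayes risk.
\end{abstract}

\maketitle

\section{Introduction}

Given features $\bx_i\in\R^p\setminus\{\bm 0\}$, labels $y_i\in\{-1,1\}$ and a penalty $\lambda>0$, the support vector machine (SVM) with the 0-1 loss \cite{cortes,brooks} is the problem
\begin{equation}\label{eq:mio}
\nmio=\min_{\bw\in\R^p}\;\|\bw\|^2+\lambda\sum_{i=1}^n\ind{y_i\bx_i^\top\bw<1}.
\end{equation}
Convex surrogates of this loss can be defeated by label noise \cite{long}, and the big-M mixed-integer optimization (MIO) formulation of \eqref{eq:mio} has a nearly trivial relaxation. Cepeda, G\'omez and Han \cite{cgh} therefore look for functions $\cL_i:\R\to\R_+$, lying below $\lambda\ind{u<1}$, for which
\begin{equation}\label{eq:sep}
\min_{\bw\in\R^p}\;\|\bw\|^2+\sum_{i=1}^n\cL_i(y_i\bx_i^\top\bw)
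\end{equation}
is a convex problem with a large optimal value. The losses themselves need not be convex. These authors find the best loss for one datapoint, the \emph{conic loss}. They then give this shape to all $n$ points, and tune one parameter per point with a semidefinite program (SDP).

The best shape for one point need not be the best shape for many. In this paper we ask what the method can achieve with all losses at its disposal: \emph{how large can the value of \eqref{eq:sep} be, subject only to underestimation and convexity?} The answer tells us whether a gap between the SDP and \eqref{eq:mio} is due to the choice of loss, or to separability itself.

\subsection*{Non-convex terms in convex problems}
Offsetting a concave penalty with a convex quadratic goes back to Blake and Zisserman \cite{blake} and Nikolova \cite{nikolova}. In sparse regression, the parameters of the penalty can be selected with an SDP \cite{selesnickbayram,dong}, and the perspective relaxation yields the minimax concave penalty \cite{zhang,dong}, of which the conic loss is a one-sided version. Coordinatewise penalties are known to be limited when the quadratic is singular, which has motivated non-separable ones \cite{selesnick}. For SVMs, Choi et al.\ \cite{choi} strengthen the SDP of \cite{cgh} with inequalities that involve several datapoints.

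Problem \eqref{eq:sep} differs from the coordinatewise setting because it usually has many more nonlinear terms than variables. Sums of this kind also arise in denoising \cite{parekh,goujon}. In those works, as in \cite{cgh}, convexity is guaranteed by charging each term for its most negative curvature. This ignores two effects. Different terms may be concave in different places, and the convex part of one term may cancel the concave part of another. We quantify both effects. We are not aware of earlier bounds on \eqref{eq:sep} over all losses when $n>p$, other than the value of the SDP from below and $\nmio$ from above.

\subsection*{Contributions and outline}
Let $\ncon$ be the value of the SDP and $\nsep$ the best value of a convex relaxation \eqref{eq:sep}. We prove the following.
\begin{enumerate}[label=\textit{(\roman*)},leftmargin=*]
\item If the points are linearly independent, as in formulations with a nonsingular kernel matrix, then $\nsep=\ncon$. For points in general position, $\nsep\le\sqrt{n/(p-1)}\,\ncon$, and this is tight up to an absolute constant.
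\item For losses that preserve convexity on every subset of the data, the gain over $\ncon$ is at most $\sqrt{2+\frac12\ln n}+\frac13$ on every dataset. The constant $\frac12$ is best possible.
\item For bounded i.i.d.\ data with an intercept and $n^{-1}\ll\lambda\ll n^{-1/3}(\ln n)^{-2/3}$, the ratio $\nsep/(\lambda n)$ converges to the Bayes risk, while $\ncon/(\lambda n)\to0$. The Bayes risk is taken over all classifiers, although \eqref{eq:sep} involves only linear ones.
\item If, moreover, there are at least three features and they have a bounded density, then $\nsep$ is of order $\lambda^{1/4}n^{3/4}$ for $n^{-1/3}\le\lambda\le1$, up to a factor $\sqrt{\ln n}$ and provided that the Bayes risk is positive. Hence the exponent $1/3$ in \textit{(iii)} is sharp.
\end{enumerate}
We set up the problem in \S\ref{sec:design}. The worst-case results are proved in \S\ref{sec:worst}, the convergence to the Bayes risk in \S\ref{sec:bayes}, and the threshold in \S\ref{sec:cube}.

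\subsection*{Notation}
Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. We write $\ba_i=y_i\bx_i$ and $\Lambda=\lambda n$. The data have an \emph{intercept} if the first coordinate of every $\bx_i$ is $1$, and $\bm e_1$ is the first unit vector. We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $o_P(1)$ for a term that tends to $0$ in probability. An event holds \emph{with high probability} if its probability tends to $1$.

\section{The design problem and conic loss}\label{sec:design}

For Borel functions $\cL_1,\dots,\cL_n$ and $S\subseteq[n]$, define
\[
H(\bw)=\sum_{i=1}^n\cL_i(\ba_i^\top\bw),\qquad F_S(\bw)=\|\bw\|^2+\sum_{i\in S}\cL_i(\ba_i^\top\bw),\qquad F=F_{[n]}.
\]
The family is \emph{admissible} if $0\le\cL_i(u)\le\lambda\ind{u<1}$ for all $i$ and $u$, and $F$ is convex. These are the requirements of \cite[\S3]{cgh}, and the losses may depend on the whole dataset. An admissible family is \emph{hereditary} if every $F_S$ is convex. This property allows the same losses to be reused when points are held out, or are declared outliers in a branch-and-bound tree. We let $\nsep$ and $\nher$ be the suprema of $\min F$ over admissible and hereditary families, respectively.

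With $\phi(t)=1-(1-t)_+^2$, the conic loss \cite[Proposition 1]{cgh} and its set of parameters are
\[
\cL^*(u;\gamma)=\lambda\,\phi\Big(\sqrt{\gamma/\lambda}\,(1-u)_+\Big),\qquad
\Gamma=\Big\{\bm\gamma\in\R_+^n:\sum_{i=1}^n\gamma_i\bx_i\bx_i^\top\preceq\bm I\Big\}.
\]
Since $\cL^*(u;\gamma)+\gamma u^2$ is convex in $u$, each $\bm\gamma\in\Gamma$ gives a hereditary family. By \cite[Theorem 2]{cgh}, the value of the SDP is
\begin{equation}\label{eq:con}
\ncon=\max_{\bm\gamma\in\Gamma}\;\min_{\bw\in\R^p}\;\|\bw\|^2+\sum_{i=1}^n\cL^*(\ba_i^\top\bw;\gamma_i).
\end{equation}
Therefore $\ncon\le\nher\le\nsep\le\nmio$.

\subsection*{Relaxation quality}
Setting $\bw=\bm0$ and using $\phi(t)\le2t$, we find that
\begin{equation}\label{eq:conzero}
\ncon\le\max_{\bm\gamma\in\Gamma}\;2\sum_{i=1}^n\sqrt{\lambda\gamma_i}.
\end{equation}
If there is an intercept, then $\sum_i\gamma_i\le1$ on $\Gamma$, and hence
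\begin{equation}\label{eq:sqrt}
\ncon\le2\sqrt\Lambda.
\end{equation}
For lower bounds on $\ncon$ we use the next lemma, in which $\bm\gamma$ may depend on $\bw$.

\begin{lemma}\label{lem:compare}
Let $K\ge1$. If for each $\bw$ there is $\bm\gamma\in\Gamma$ with $H(\bw)\le K\sum_i\cL^*(\ba_i^\top\bw;\gamma_i)$, then $\min F\le K\ncon$.
\end{lemma}
\begin{proof}
The objective of \eqref{eq:con} is continuous, convex in $\bw$ and concave in $\bm\gamma$, and $\Gamma$ is convex and compact. By the minimax theorem \cite{sion} we may maximize over $\bm\gamma$ first, and this maximum is at least $F(\bw)/K$.
\end{proof}

\subsection*{Cancellation}
Consider the continuously differentiable sigmoid
\[
\rho(u)=\begin{cases}1-\frac12(1+u)_+^2&\text{if }u\le0,\\ \frac12(1-u)_+^2&\text{if }u\ge0.\end{cases}
\]
It satisfies $0\le\rho(u)\le\ind{u<1}$, as well as the symmetry condition $\rho(u)+\rho(-u)=1$ known from noise-tolerant learning \cite{ghosh}. Away from $0$ and $\pm1$ we have $\rho''(u)=\sign(u)\ind{|u|<1}$. Thus
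\begin{equation}\label{eq:odd}
\rho(\ba_i^\top\bw)=\tfrac12+y_i\big(\rho(\bx_i^\top\bw)-\tfrac12\big),\qquad\rho''(\ba_i^\top\bw)=y_i\,\rho''(\bx_i^\top\bw).
\end{equation}
Take $n=2$, $x_1=x_2=1$, opposite labels and $\cL_1=\cL_2=\lambda\rho$. Then $H\equiv\lambda$, so $\nsep\ge\lambda$, whereas $\ncon\le2\sqrt{2\lambda}$. Some condition on the data or on the losses is therefore needed to bound $\nsep/\ncon$ in terms of $n$.

We will use without comment that a continuously differentiable, piecewise quadratic function is convex if its Hessian is positive semidefinite outside finitely many hyperplanes.

\section{Optimality of the conic loss}\label{sec:worst}

\subsection{Data in general position}
We first impose a condition on the data only.

\begin{theorem}\label{theo:general}
If $\bx_1,\dots,\bx_n$ are linearly independent, then $\nsep=\ncon$. If $1\le k<n$ and every $k+1$ of the points are linearly independent, then
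\[\nsep\le\sqrt{n/k}\;\ncon.\]
Conversely, for all $n\ge p\ge2$ there is an instance in $\R^p$ in which every $p$ points are linearly independent and $\nsep\ge\frac18\sqrt{n/p}\;\ncon$.
\end{theorem}

The proof uses two lemmas. The first restates the single-point optimality shown in \cite{cgh}. The second shows that convexity always passes to certain subsets of the data.

\begin{lemma}\label{lem:single}
If $0\le\cL(u)\le\lambda\ind{u<1}$ and $\cL(u)+\gamma u^2$ is convex, where $\gamma\ge0$, then $\cL\le\cL^*(\cdot\,;\gamma)$.
\end{lemma}
\begin{proof}
If $\gamma=0$, then $\cL$ is bounded and convex, hence zero. Otherwise let $b=\sqrt{\lambda/\gamma}$. The claim is trivial outside $[1-b,1]$. The convex function $\cL(u)+\gamma(1-u)^2$ vanishes at $1$ and is at most $2\lambda$ at $1-b$. Between these points it is thus at most $2\sqrt{\lambda\gamma}(1-u)$, as required.
\end{proof}

\begin{lemma}\label{lem:flat}
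If a family is admissible, $V\subseteq\R^p$ is a subspace and $S=\{i:\bx_i\in V\}$, then $F_S$ is convex.
\end{lemma}
\begin{proof}
Choose $\bd\in V^\perp$ with $\ba_j^\top\bd\neq0$ for all $j\notin S$. For each $t$, the function $\bw\mapsto\|\bw\|^2+H(\bw+t\bd)$ is convex, as it differs from $F(\bw+t\bd)$ by an affine function. Averaging over $t\in[0,T]$ and subtracting a constant shows that
\[
F_S(\bw)+\sum_{j\notin S}\frac1T\int_0^T\Big(\cL_j(\ba_j^\top\bw+t\,\ba_j^\top\bd)-\cL_j(t\,\ba_j^\top\bd)\Big)dt
\]
is convex. The $j$-th term has absolute value at most $\lambda|\ba_j^\top\bw|/(T|\ba_j^\top\bd|)$. Letting $T\to\infty$ exhibits $F_S$ as a pointwise limit of convex functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:general}]
In the linearly independent case set $k=n$. Fix an admissible family. In both cases, Lemma~\ref{lem:flat} shows that $F_S$ is convex whenever $|S|\le k$. Taking $S=\{i\}$, we see that $\cL_i(u)+u^2/\|\bx_i\|^2$ is convex. So $\cL_i$ is continuous, and there is a smallest $\gamma_i\ge0$ for which $\cL_i(u)+\gamma_iu^2$ is convex. We claim that
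\begin{equation}\label{eq:local}
\sum_{i\in S}\gamma_i\bx_i\bx_i^\top\preceq\bm I\qquad\text{whenever }|S|=k.
\end{equation}

Let $\bm g$ be a standard Gaussian vector, and define the smooth functions $\cL_i^\varepsilon(u)=\E\,\cL_i(u+\varepsilon\ba_i^\top\bm g)$ and the numbers $\gamma_i^\varepsilon=-\frac12\inf_u(\cL_i^\varepsilon)''(u)$. Then $\gamma_i^\varepsilon\le\gamma_i$, and $\gamma_i^\varepsilon\ge0$ since $\cL_i^\varepsilon$ is bounded. Any limit point $\gamma$ of $\gamma_i^\varepsilon$ as $\varepsilon\to0$ makes $\cL_i(u)+\gamma u^2$ convex, so $\gamma_i^\varepsilon\to\gamma_i$. The convexity of $\E\,F_S(\bw+\varepsilon\bm g)$ gives
\[2\bm I+\sum_{i\in S}(\cL_i^\varepsilon)''(\ba_i^\top\bw)\,\bx_i\bx_i^\top\succeq0\qquad\forall\bw\in\R^p.\]
By linear independence, the margins $(\ba_i^\top\bw)_{i\in S}$ can be prescribed arbitrarily. Hence $\sum_{i\in S}\gamma_i^\varepsilon\bx_i\bx_i^\top\preceq\bm I$, and \eqref{eq:local} follows.

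Averaging \eqref{eq:local} over $S$ yields $(k/n)\bm\gamma\in\Gamma$. Since $\phi$ is concave and $\phi(0)=0$, Lemma~\ref{lem:single} gives
\[\cL_i\le\cL^*(\cdot\,;\gamma_i)\le\sqrt{n/k}\;\cL^*\big(\cdot\,;(k/n)\gamma_i\big),\]
and Lemma~\ref{lem:compare} applies. The instances for the converse are in Appendix~\ref{sec:tight}.
\end{proof}

\begin{remark}
The kernel formulation in \cite[Appendix A]{cgh} has quadratic term $\bm\alpha^\top\bm K\bm\alpha$ and vector of margins $\bm K\bm\alpha$. If $\bm K$ is positive definite, the substitution $\bw=\bm K^{1/2}\bm\alpha$ produces linearly independent points. Thus no separable loss improves on the conic loss for the Gaussian kernel with distinct points.
\end{remark}

\subsection{Hereditary losses}
We now allow arbitrary data. Hereditary families cannot rely on cancellation, but they can still be concave in different places. This is worth little: the factor below is less than $3.4$ for $n\le10^6$.

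\begin{theorem}\label{theo:hereditary}
For every instance,
\[\nher\le\Big(\sqrt{2+\tfrac12\ln n}+\tfrac13\Big)\ncon.\]
Conversely, for every even $n$ there is an instance with $\nher\ge\sqrt{\frac12\ln(1+n/3)}\;\ncon$.
\end{theorem}

The result reduces to an inequality for functions of one variable.

\begin{lemma}\label{lem:line}
Let $f_1,\dots,f_n:\R\to[0,1]$ be such that $t^2+\sum_{i\in S}f_i(t)$ is convex for all $S\subseteq[n]$. Suppose that $f_i(\tau_i)=0$ with $\tau_i\ne0$, and let $b_i=f_i(0)/|\tau_i|$. Then $\sum_ib_i^2\le8+2\ln n$.
\end{lemma}
\begin{proof}
Each distributional derivative $f_i''$ is a measure bounded below by $-2\,dt$, so its negative part has a density $m_i\ge0$. For almost every $t$, the absolute continuous parts satisfy $2+\sum_{i\in S}f_i''(t)\ge0$ for all $S$. Choosing $S=\{i:m_i(t)>0\}$ gives
\begin{equation}\label{eq:budget}
\sum_{i=1}^nm_i(t)\le2\qquad\text{for almost every }t.
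\end{equation}
We claim that, for every $T>0$,
\begin{equation}\label{eq:tent}
b_iT\le1+\int(T-|t|)_+\,m_i(t)\,dt.
\end{equation}
By symmetry assume $\tau_i>0$. If $T\le\tau_i$, then $b_iT\le1$. Otherwise, let $G$ be the continuous function that vanishes outside $(-T,\tau_i)$, equals $T$ at $0$, and is affine on $[-T,0]$ and $[0,\tau_i]$. Then $0\le G(t)\le(T-|t|)_+$, and integration by parts gives
\[
-\int Gm_i\le\int Gf_i''=f_i(-T)-\Big(1+\frac T{\tau_i}\Big)f_i(0)+\frac T{\tau_i}f_i(\tau_i)\le1-b_iT.
\]
This proves \eqref{eq:tent}.

Order the indices so that $b_1\ge\dots\ge b_n$. Summing \eqref{eq:tent} over $i\le m$ with $T=\sqrt{m/2}$ and using \eqref{eq:budget}, we obtain
\[\sum_{i\le m}b_i\le\frac{m+2T^2}{T}=\sqrt8\sum_{i\le m}\delta_i,\qquad\text{where }\delta_i=\sqrt i-\sqrt{i-1}.\]
Multiplying by $b_m-b_{m+1}\ge0$, with $b_{n+1}=0$, and summing over $m$ gives $\sum_ib_i^2\le\sqrt8\sum_ib_i\delta_i$. Hence $\sum_ib_i^2\le8\sum_i\delta_i^2$. Finally, $\delta_1=1$, and $\delta_i^2=\big(\int_{i-1}^i\frac{dt}{2\sqrt t}\big)^2\le\int_{i-1}^i\frac{dt}{4t}$ for $i\ge2$.
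\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hereditary}]
Replacing $\bx_i$ by $\sqrt\lambda\,\bx_i$ and $\lambda$ by $1$ divides both values by $\lambda$, so we assume $\lambda=1$. Fix a hereditary family and a vector $\bw$. Let $A=\sqrt{2+\frac12\ln n}$, $g_i=\cL_i(\ba_i^\top\bw)$ and $\xi_i=1-\ba_i^\top\bw$. If $g_i>0$, then $\xi_i>0$ and we set $\gamma_i=g_i^2/(2A\xi_i)^2$. Otherwise we set $\gamma_i=0$. Since $g_i\le1\le A$,
\[
\cL^*(\ba_i^\top\bw;\gamma_i)=\phi\Big(\frac{g_i}{2A}\Big)\ge\frac{4A-1}{4A^2}\,g_i\ge\frac{g_i}{A+1/3}.
\]
By Lemma~\ref{lem:compare}, it remains to check that $\bm\gamma\in\Gamma$. Given a unit vector $\bd$, apply Lemma~\ref{lem:line} to the indices with $g_i>0$ and $\ba_i^\top\bd\ne0$, using $f_i(t)=\cL_i(\ba_i^\top(\bw+t\bd))$ and $\tau_i=\xi_i/\ba_i^\top\bd$. We find that
\[\sum_{i=1}^n\gamma_i(\bx_i^\top\bd)^2=\frac1{4A^2}\sum_ib_i^2\le1.\]
The instances for the converse are in Appendix~\ref{sec:tight}.
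\end{proof}

\section{Stronger losses via cancellation}\label{sec:bayes}

Cancellation does not require specially arranged points: label noise supplies it. In this section and the next, $(\bx_i,y_i)$ are i.i.d.\ copies of a pair $(\bx,y)$ with a fixed distribution, where $\bx$ has an intercept and $\|\bx\|\le B$. We let $n\to\infty$, with $\lambda$ depending on $n$ so that $\Lambda=\lambda n\to\infty$. With $\eta(\bx)=\PP(y=1\mid\bx)$, the Bayes risk and the best linear risk are
\[
\RB=\E\min\{\eta(\bx),1-\eta(\bx)\},\qquad\RL=\inf_{\bw}\PP(y\bx^\top\bw\le0).
\]

\begin{theorem}\label{theo:bayes}
We always have $\nsep/\Lambda\le\RB+o_P(1)$. If $\lambda\ll n^{-1/3}(\ln n)^{-2/3}$, then
\[\nsep/\Lambda\to\RB\qquad\text{in probability.}\]
\end{theorem}

We construct the losses in \S\ref{sec:construction}, and show in \S\ref{sec:upper} that no others do better.

\subsection{Derivation of the losses}\label{sec:construction}
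Define the weights
\[\theta_i=\frac{\min\{\eta(\bx_i),1-\eta(\bx_i)\}}{\eta(\bx_i)\ind{y_i=1}+(1-\eta(\bx_i))\ind{y_i=-1}}\in[0,1].\]
They balance the two classes at every location:
\begin{equation}\label{eq:balance}
\E[\theta_iy_i\mid\bx_i]=0,\qquad\E\,\theta_i=2\RB.
\end{equation}
By \eqref{eq:odd}, the function $\theta_i\rho(\ba_i^\top\bw)$ has expectation $\RB$ for every $\bw$, so the Hessian of the sum of these functions is pure noise. Uniform concentration of empirical Hessians, in the spirit of \cite{mei}, would let $\|\bw\|^2$ absorb this noise when $\lambda$ is below about $n^{-1/2}$. To reach $n^{-1/3}$ we add a small second loss, which is convex exactly where $\rho$ is curved.

Fix $\varepsilon\in(0,1)$ and let
\[
s=\frac1{2B}\sqrt{\frac{\varepsilon\lambda}n},\qquad h=\min\bigg\{(1-\varepsilon)\lambda,\;\sqrt{\frac s{(2p+1)B^2\ln n}}\bigg\}.
\]
Let $\ell$ be the continuously differentiable, piecewise quadratic function that vanishes on $[1,\infty)$ and satisfies
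\[
\ell''(u)=\begin{cases}s&\text{if }-1<u<1,\\-1/(nB^2)&\text{if }-1-2snB^2<u<-1,\\0&\text{if }u<-1-2snB^2.\end{cases}
\]

\begin{proposition}\label{prop:loss}
If $\lambda\le1$, then with high probability the losses $\cL_i=h\theta_i\rho+\ell$ are admissible. Moreover, $\min F\ge hn\,(\RB-o_P(1))$.
\end{proposition}
\begin{proof}
\emph{Underestimation.} The function $\ell$ is nonincreasing, and on its leftmost piece it is constant and equal to $2s+2s^2nB^2=2s+\varepsilon\lambda/2$. This is at most $\varepsilon\lambda$ as soon as $\varepsilon\Lambda B^2\ge4$. Thus $0\le\cL_i(u)\le\lambda\ind{u<1}$ for large $n$.

\emph{Convexity.} We condition on the features. Since $\ell''\ge s|\rho''|-1/(nB^2)$, outside finitely many hyperplanes we have $\nabla^2F(\bw)\succeq\bm I+\bm Q$, where
\[
\bm Q=\sum_{i=1}^n\big(h\theta_iy_ir_i+s|r_i|\big)\bx_i\bx_i^\top,\qquad r_i=\rho''(\bx_i^\top\bw).
\]
The vector $\bm r$ is constant on each cell of an arrangement of $3n$ hyperplanes determined by the features, so it takes $O(n^p)$ values. Fix one of them and a unit vector $\bd$, and let $q_i=r_i(\bx_i^\top\bd)^2$ and $t=\frac12+s\sum_i|q_i|$. Then
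\[t^2\ge2s\sum_i|q_i|\ge\frac{2s}{B^2}\sum_iq_i^2.\]
If all $q_i$ vanish, then $\bd^\top\bm Q\bd=0$. Otherwise, \eqref{eq:balance} and Hoeffding's inequality give
\[
\PP\Big(\bd^\top\bm Q\bd\le-\frac12\Big)\le\exp\Big(-\frac{t^2}{2h^2\sum_iq_i^2}\Big)\le\exp\Big(-\frac s{h^2B^2}\Big)\le n^{-2p-1}.
\]
Take a union bound over $\bm r$ and over a $1/(8nB^2)$-net of the unit sphere with $O(n^p)$ points. Since $\|\bm Q\|\le2nB^2$, passing from the net to the sphere changes $\bd^\top\bm Q\bd$ by at most $\frac12$. With probability $1-O(1/n)$ we thus have $\bm Q\succeq-\bm I$ for all $\bm r$, and $F$ is convex.

\emph{Value.} The function $\rho$ is an average of step functions $\ind{u<t}$. By \eqref{eq:odd},
\[
\frac{\min F}h\ge\frac12\sum_{i=1}^n\theta_i-\max_{\bw,\,t}\Big|\sum_{i=1}^n\theta_iy_i\big(\ind{\bx_i^\top\bw<t}-\tfrac12\big)\Big|.
\]
Halfspaces cut out polynomially many subsets of the features. By Hoeffding's inequality, the maximum is $O(\sqrt{n\ln n})$ with high probability. The law of large numbers and \eqref{eq:balance} complete the proof.
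\end{proof}

\subsection{Optimality of the Bayes risk}\label{sec:upper}
The upper bound uses convexity only through the following fact.

\begin{lemma}\label{lem:lipschitz}
For every admissible family, $H$ is $2\sqrt\Lambda$-Lipschitz.
\end{lemma}
\begin{proof}
As a difference of finite convex functions, $H$ is locally Lipschitz. At a point of differentiability, convexity of $F$ gives $H(\bw+\bd)\ge H(\bw)+\nabla H(\bw)^\top\bd-\|\bd\|^2$. Taking $\bd=\nabla H(\bw)/2$ and using $0\le H\le\Lambda$, we get $\|\nabla H(\bw)\|^2\le4\Lambda$.
\end{proof}

Thus $H/\Lambda$ is nearly constant on large balls. From this we extract weights on the datapoints under which no fixed halfspace beats random guessing. Such weights form a hard-core measure in the sense of Impagliazzo \cite{impagliazzo}, and their mass is limited by the error of any linear combination of halfspaces.

\begin{proof}[Proof of Theorem~\ref{theo:bayes}]
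If $\lambda\ll n^{-1/3}(\ln n)^{-2/3}$, then $h=(1-\varepsilon)\lambda$ for large $n$. Since $\varepsilon$ is arbitrary, Proposition~\ref{prop:loss} gives $\nsep/\Lambda\ge\RB-o_P(1)$. We now prove the upper bound.

Call $\bo\in\R^p$ \emph{regular} if $\PP(\bx^\top\bo=0)=0$. The functions $\sign(\bx^\top\bo)$ with $\bo$ regular span a dense subspace of $L^1(P)$, where $P$ is the law of $\bx$. We recall the argument, due to Cybenko \cite{cybenko}. Suppose that $f\in L^\infty(P)$ annihilates all of them. The vector $\bm e_1$ is regular, and so is $\bm v-t\bm e_1$ for any $\bm v$ and all but countably many $t$. Hence every one-dimensional projection of the measure $f\,dP$ vanishes. So does its Fourier transform, and $f=0$.

By approximating a Bayes classifier, we can therefore fix, for any $\varepsilon>0$, a finite sum
\[
g(\bx)=\sum_kc_k\sign(\bx^\top\bo_k)\qquad\text{with}\qquad\E\big(1-yg(\bx)\big)_+\le2\RB+\varepsilon,
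\]
where all $\bo_k$ are regular.

Consider any admissible family. The error terms below are bounded uniformly over such families. Let $L=\frac14\ln\Lambda$, let $r$ be a random number with $\ln r$ uniform on $[0,L]$, and set $\mu_i=\E_r\cL_i(-r)\in[0,\lambda]$. For $\alpha\neq0$, the laws of $r$ and $|\alpha|r$ are at total variation distance $\min\{1,|\ln|\alpha||/L\}$. Moreover, $\cL_i(r)=0$ since $r\ge1$. Therefore
\[
\big|\E_r\cL_i(\alpha r)-\mu_i\ind{\alpha<0}\big|\le\lambda\min\{1,|\ln|\alpha||/L\}.
\]
Fix a regular $\bo$ and sum these inequalities with $\alpha=\ba_i^\top\bo$. By dominated convergence, the sum of the right-hand sides has expectation $o(\Lambda)$. In addition, Lemma~\ref{lem:lipschitz} gives $|H(r\bo)-H(\bm0)|\le2\|\bo\|\Lambda^{3/4}$. It follows that
\[\sum_{i=1}^n\mu_i\ind{\ba_i^\top\bo<0}=H(\bm0)+o_P(\Lambda).\]
Adding and subtracting these identities for $\bo$ and $-\bo$, we obtain
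\[
\sum_{i=1}^n\mu_i=2H(\bm0)+o_P(\Lambda),\qquad\sum_{i=1}^n\mu_iy_i\sign(\bx_i^\top\bo)=o_P(\Lambda).
\]
Applying this to the finitely many $\bo_k$ gives
\[
2H(\bm0)=\sum_{i=1}^n\mu_i\big(1-y_ig(\bx_i)\big)+o_P(\Lambda)\le\lambda\sum_{i=1}^n\big(1-y_ig(\bx_i)\big)_++o_P(\Lambda).
\]
The right-hand side is at most $\Lambda(2\RB+\varepsilon+o_P(1))$. Since $\min F\le H(\bm0)$ and $\varepsilon$ is arbitrary, the result follows.
\end{proof}

\subsection{Interpretation as a relaxation gap}
We have $\nmio/\Lambda\to\RL$ in probability. Indeed, the lower bound is the uniform law of large numbers for halfspaces, and the upper bound follows by evaluating \eqref{eq:mio} at a large fixed multiple of a nearly optimal $\bw$.

Suppose that $\RL>0$ and $(\ln n)/n\ll\lambda\ll n^{-1/3}(\ln n)^{-2/3}$. Then \eqref{eq:sqrt} and Theorems~\ref{theo:hereditary} and~\ref{theo:bayes} show that, in probability,
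\[
\frac{\nmio-\nher}{\nmio}\to1,\qquad\frac{\nmio-\nsep}{\nmio}\to1-\frac{\RB}{\RL}.
\]
The best separable relaxation is thus asymptotically exact if and only if $\RL=\RB$. This holds for the instances of \cite[Appendix B]{cgh}, in which the labels given by a hyperplane are flipped with probability $\tau\in(0,\frac12)$. On those instances the gap of the conic loss tends to $1$, while the limiting gap of the losses in Proposition~\ref{prop:loss} is at most $\varepsilon$.

\begin{remark}
The weights $\theta_i$ use $\eta$, but weights at least as good can be found from the sample. Convexity of $F$ amounts to one linear matrix inequality in $\bm\theta$ for each cell of an arrangement of $4n$ hyperplanes, and $\min F$ is concave in $\bm\theta$. The best $\bm\theta\in[0,1]^n$ therefore solves a convex problem of size $n^{O(p)}$. We do not propose this as a practical algorithm, since \eqref{eq:mio} itself can be solved by enumerating $n^{O(p)}$ cells.
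\end{remark}

\section{The cube-root threshold}\label{sec:cube}

We now show that the exponent $1/3$ is not an artifact of our construction.

\begin{theorem}\label{theo:cube}
Suppose in addition that $p\ge4$ and that the last $p-1$ coordinates of $\bx$ have a bounded density. There are constants $c,C>0$, depending only on the distribution, such that for $n^{-1/3}\le\lambda\le1$, with high probability,
\[
c\,\RB\,\frac{\lambda^{1/4}n^{3/4}}{\sqrt{\ln n}}\;\le\;\nsep\;\le\;C\,\lambda^{1/4}n^{3/4}\sqrt{\ln n}.
\]
Moreover, $\nsep/\Lambda\to0$ in probability whenever $\lambda\gg n^{-1/3}(\ln n)^{2/3}$.
\end{theorem}

The upper bound has to hold for losses chosen after seeing the data. We therefore test the Hessian of $H$ against a matrix field that depends on the data alone. The field is a sum of thin plates, one for each point, and each plate detects its own loss and little of the others. After centering, the sum of the plates is small because the points are random. The use of a sum of localized test functions is borrowed from lower bounds in geometric discrepancy \cite{matousek}.

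Throughout the section $n^{-1/3}\le\lambda\le1$, unless stated otherwise, and $R=\sqrt\Lambda\in[1,\sqrt n]$. The letter $C$ denotes constants that depend only on the distribution, and $\E_{\ba}$ is the expectation over a fresh copy $\ba=y\bx$.

\subsection{Derivation of the test functions}
Fix a smooth function $\beta\ge0$ supported in $[-2,2]$, with $\beta\ge1$ on $[-1,1]$, and let
\[\psi(t)=\sum_{k=0}^4(-1)^k\binom4k\beta(t-3k).\]
Then $\psi=\beta$ on $(-\infty,1]$. The moments of $\psi$ of orders $0$ to $3$ vanish, so $\psi=\Theta^{(4)}$ for a smooth $\Theta$ supported in $[-2,14]$. Let $\Psi=\Theta''$. For $\ba\ne\bm0$, write $\hat\ba=\ba/\|\ba\|$ and define
\begin{align*}
\chi_{\ba}(\bw)&=(2\pi R^2)^{-(p-1)/2}\exp\Big(-\frac{\|\bw\|^2-(\hat\ba^\top\bw)^2}{2R^2}\Big),\\
\bm M_{\ba}(\bw)&=\Psi(\hat\ba^\top\bw)\,\chi_{\ba}(\bw)\,\hat\ba\hat\ba^\top.
\end{align*}
The function $\chi_{\ba}$ is constant along $\ba$, and is a Gaussian density on each hyperplane orthogonal to $\ba$. Hence, for bounded $f$, the pairing of the distributional Hessian with $\bm M_{\ba}$ is
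\[
T_{\ba}f:=\langle\nabla^2f,\bm M_{\ba}\rangle=\int f(\bw)\,\psi(\hat\ba^\top\bw)\,\chi_{\ba}(\bw)\,d\bw.
\]
Given an admissible family, we write $f_i(\bw)=\cL_i(\ba_i^\top\bw)$. If $\vartheta$ is the angle between $\ba$ and $\ba'$, we let $\kappa(\ba,\ba')=\min\{1,(R\sin\vartheta)^{-4}\}$.

\begin{lemma}\label{lem:plates}
Every admissible family satisfies
\[
\min F\le1+C\sum_{i=1}^nT_{\ba_i}f_i\qquad\text{and}\qquad|T_{\ba}f_j|\le C\lambda\,\kappa(\ba,\ba_j)\quad\forall\ba\ne\bm0,\ j\in[n].
\]
Moreover, $\E_{\ba}\kappa(\ba,\ba_j)\le CR^{-3}$.
\end{lemma}
\begin{proof}
Since $\|\ba_i\|\ge1$, we have $\cL_i(\|\ba_i\|t)=0$ for $t\ge1$. Thus
\[T_{\ba_i}f_i=\int\cL_i(\|\ba_i\|t)\,\psi(t)\,dt\ge\int_{-1}^1\cL_i(\|\ba_i\|t)\,dt.\]
The first inequality follows by averaging $F$ over the unit ball, whose one-dimensional marginals have bounded density.

For the second, $T_{\ba}f_j=\int\psi G=\int\Theta G^{(4)}$, where
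\[G(t)=\E\,\cL_j\big(\|\ba_j\|(t\cos\vartheta+ZR\sin\vartheta)\big),\]
$Z$ is standard Gaussian and $\vartheta$ is the angle between $\ba$ and $\ba_j$. We have $|G|\le\lambda$. If $\sin\vartheta>0$, differentiating the Gaussian density gives $|G^{(4)}|\le C\lambda(R\sin\vartheta)^{-4}$.

Finally, $\|\bx\|^2\|\bx_j\|^2\sin^2\vartheta$ is the sum of the squared $2\times2$ minors of $(\bx,\bx_j)$. The minors involving the intercept contribute $\|\bx-\bx_j\|^2$, so $\sin\vartheta\ge\|\bx-\bx_j\|/B^2$. Since the density is bounded and $p-1\ge3$, we get $\PP(\sin\vartheta\le t)\le Ct^3$ for all $t>0$. Hence $\E_{\ba}\kappa(\ba,\ba_j)\le C\int_0^1(Rv^{1/4})^{-3}dv\le CR^{-3}$.
\end{proof}

\subsection{Bounding the curvature}
Consider the centered field $\bm M=\sum_{i=1}^n(\bm M_{\ba_i}-\E_{\ba}\bm M_{\ba})$.

\begin{lemma}\label{lem:field}
With high probability, every admissible family satisfies
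\[|\langle\nabla^2H,\bm M\rangle|\le C\sqrt{nR\ln n}.\]
\end{lemma}
\begin{proof}
Since $F$ is convex, $\nabla^2F$ is a measure with positive semidefinite values and trace $\Delta F$. As $\nabla^2H=\nabla^2F-2\bm I$,
\begin{equation}\label{eq:pairing}
|\langle\nabla^2H,\bm M\rangle|\le\int\|\bm M(\bw)\|\,d\sigma(\bw),
\end{equation}
where $\sigma=\Delta F+2p\,d\bw=\Delta H+4p\,d\bw$ is a nonnegative measure. Let $\zeta:\R^p\to[0,1]$ be a smooth cutoff that equals $1$ for $\|\bw\|\le r$, vanishes for $\|\bw\|\ge2r$ and has $\|\nabla\zeta\|\le2/r$. By Lemma~\ref{lem:lipschitz},
\begin{equation}\label{eq:growth}
\sigma(\{\|\bw\|\le r\})\le4p\int\zeta-\int\nabla\zeta^\top\nabla H\le C(r^p+Rr^{p-1}).
\end{equation}

It remains to bound $\bm M$, which does not depend on the losses. The function $\Psi_R(t)=\Psi(t)e^{t^2/(2R^2)}$ is supported in $[-2,14]$, and is bounded and Lipschitz uniformly in $R\ge1$. We have
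\[\bm M(\bw)=(2\pi R^2)^{-(p-1)/2}\,e^{-\|\bw\|^2/(2R^2)}\,\bm N(\bw),\]
where $\bm N(\bw)$ is the sum $\sum_i\Psi_R(\hat\ba_i^\top\bw)\hat\ba_i\hat\ba_i^\top$ minus its expectation.

We claim that
\begin{equation}\label{eq:slab}
\PP(|\bx^\top\bw|\le14B)\le C/(1+\|\bw\|).
\end{equation}
We may assume $\|\bw\|>28B$. Write $\bw=(w_1,\bw')$. If $\|\bw'\|\le\|\bw\|/(4B)$, then $|\bx^\top\bw|\ge|w_1|-B\|\bw'\|\ge\|\bw\|/2$, and the event is empty. Otherwise, the event confines the features to a slab of width at most $C/\|\bw\|$ inside a fixed ball, and \eqref{eq:slab} follows from the bound on the density.

By \eqref{eq:slab}, each entry of $\bm N(\bw)$ is a sum of independent, centered, uniformly bounded variables with total variance at most $Cn/(1+\|\bw\|)$. For $\|\bw\|\le n^{3/4}$ this bound is much larger than $\ln n$. Bernstein's inequality and a union bound show that, with high probability,
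\[\|\bm N(\bw)\|\le C\sqrt{\frac{n\ln n}{1+\|\bw\|}}\]
on a $(1/n)$-net of this ball of polynomial size. Since $\bm N$ is $Cn$-Lipschitz, the bound extends to the whole ball.

Outside the ball we use $\|\bm N\|\le Cn$. As $R^2\le n$, the Gaussian factor and \eqref{eq:growth} make the contribution of this region to \eqref{eq:pairing} tend to zero. Splitting the ball into dyadic shells, we bound its contribution by
\[
CR^{1-p}\sqrt{n\ln n}\sum_{r\in\{1,2,4,\dots\}}\frac{r^p+Rr^{p-1}}{\sqrt r}\,e^{-r^2/(8R^2)}\le CR^{1-p}\sqrt{n\ln n}\;R^{p-1/2},
\]
which is $C\sqrt{nR\ln n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cube}]
If $\lambda\ge n^{-1/3}$, then $\lambda\ge(\lambda/n)^{1/4}$. The lower bound thus follows from Proposition~\ref{prop:loss} with $\varepsilon=\frac12$.

For the upper bound, expand
\[\langle\nabla^2H,\bm M\rangle=\sum_{i}T_{\ba_i}f_i+\sum_{i\ne j}T_{\ba_i}f_j-n\sum_j\E_{\ba}T_{\ba}f_j.\]
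By Lemmas~\ref{lem:plates} and~\ref{lem:field}, with high probability every admissible family satisfies
\[
\min F\le1+C\sqrt{nR\ln n}+C\lambda\mathcal E,\qquad\mathcal E=\sum_{i\ne j}\kappa(\ba_i,\ba_j)+n\sum_j\E_{\ba}\kappa(\ba,\ba_j).
\]
Here $\sqrt{nR}=\lambda^{1/4}n^{3/4}$. The variable $\mathcal E$ does not depend on the losses, and
\[\lambda\,\E\,\mathcal E\le C\lambda n^2R^{-3}=C\sqrt{n/\lambda}\le C\lambda^{1/4}n^{3/4},\]
again because $\lambda\ge n^{-1/3}$. By Markov's inequality, $\lambda\mathcal E\le\lambda^{1/4}n^{3/4}\sqrt{\ln n}$ with high probability. This proves the upper bound.

Dividing by $\Lambda$ gives $\nsep/\Lambda\le C\big((\ln n)^2/(\lambda^3n)\big)^{1/4}$, which proves the last statement for $\lambda\le1$. It extends to larger $\lambda$ because $\nsep/\lambda$ is nonincreasing in $\lambda$. Indeed, multiplying an admissible family by $t\in(0,1]$ gives an admissible family for the penalty $t\lambda$, with objective $tF(\bw)+(1-t)\|\bw\|^2\ge tF(\bw)$.
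\end{proof}

\section{Conclusions}
The conic loss is optimal for nonsingular kernel matrices, and nearly optimal among losses whose convexity survives the deletion of points. Any substantial improvement by separable losses must therefore let the curvature of one point cancel that of another. On noisy random data, such cancellation raises the normalized bound to the Bayes risk and no further. It can do so until $\lambda$ reaches about $n^{-1/3}$. Beyond that value, a convex relaxation with a gap bounded away from $100\%$ cannot be of the admissible form \eqref{eq:sep}.

Our results concern optimal values, and we make no claim about the predictive accuracy of the minimizers. We have not determined the logarithmic factors at the threshold, or its location with one or two features.

\appendix

\section{Tight instances}\label{sec:tight}

\subsection*{Instances for Theorem~\ref{theo:general}}
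Since $\nsep\ge\ncon$, we may assume $n\ge4p$. Let
\[\bx_i=(1,t_i,\dots,t_i^{p-1}),\qquad y_i=(-1)^i,\qquad\lambda=1/p,\qquad\cL_i=\lambda\rho,\]
where $0<t_1<\dots<t_n$ are small enough that $\sum_i\|\bx_i\bx_i^\top-\bm e_1\bm e_1^\top\|\le2$. Every $p$ of the points form a nonsingular Vandermonde matrix.

For any $\bw$, the numbers $\bx_i^\top\bw$ are values of a polynomial of degree at most $p-1$. Thus $[n]$ splits into at most $p-1$ blocks of consecutive indices on which they are monotone. Within a block, the indices with $\rho''(\bx_i^\top\bw)=1$ are consecutive, and so are those with $\rho''(\bx_i^\top\bw)=-1$. As the labels alternate, $|\sum_iy_i\rho''(\bx_i^\top\bw)|\le2(p-1)$. By \eqref{eq:odd}, $\|\nabla^2H\|\le2p\lambda=2$ outside finitely many hyperplanes, so the family is admissible.

An alternating sum of a monotone sequence in $[-\frac12,\frac12]$ has absolute value at most $1$. Hence \eqref{eq:odd} also gives $H\ge\lambda(n/2-(p-1))\ge n/(4p)$. On the other hand, $\ncon\le2\sqrt{n/p}$ by \eqref{eq:sqrt}. The ratio is at least $\frac18\sqrt{n/p}$.

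\subsection*{Instances for Theorem~\ref{theo:hereditary}}
Let $p=1$, $\lambda=1$, $J=\{2,\dots,n/2+1\}$ and $\delta_j=\sqrt j-\sqrt{j-1}$. For $j\in J$ define
\[f_j(t)=\int_0^{(t)_+}2\Big(\sqrt j-\max\{v,\sqrt{j-1}\}\Big)_+dv.\]
This function vanishes for $t\le0$, is linear with slope $2\delta_j$ on $[0,\sqrt{j-1}]$, has second derivative $-2$ on $(\sqrt{j-1},\sqrt j)$, and equals $1$ afterwards. It has the shape of the SCAD penalty \cite{fan}. For each $j\in J$ take two points with $a=\pm1/\delta_j$, both with the loss $u\mapsto f_j(\delta_j(1-u))$.

The corresponding terms of $F$ are $f_j(\delta_j\mp w)$. Each has negative curvature, equal to $-2$, only where
\[\mp w\in\big(\sqrt{j-1}-\delta_j,\sqrt{j-1}\big)\subseteq\big(\sqrt{j-2},\sqrt{j-1}\big).\]
These $n$ regions are disjoint, so the family is hereditary. Since $F$ is even and convex, $\min F=F(0)=4D$, where $D=\sum_{j\in J}\delta_j^2$. By \eqref{eq:conzero} and the Cauchy--Schwarz inequality, $\ncon\le2(\sum_ia_i^{-2})^{1/2}=2\sqrt{2D}$. The ratio is therefore at least $\sqrt{2D}$. Finally, $\delta_j^{-2}=(\sqrt j+\sqrt{j-1})^2\le4j-2$, so
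\[2D\ge\sum_{j\in J}\frac1{2j-1}\ge\frac12\ln\Big(1+\frac n3\Big).\]

\end{document}
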